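# Optimal Gradual Release in Additive Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive the optimal way to answer a real-valued query at many levels of $(0,\delta)$-differential privacy at once, when every collection of answers must be as private as its least private member. Such gradual release is known to be free for Laplacian and Gaussian noise. We show that it is not free relative to the optimal $(0,\delta)$ mechanism, and we find its exact price. With errors measured in units of $\Delta/\delta$, where $\Delta$ is the sensitivity, one noise-adding mechanism is minimax optimal among all mechanisms, simultaneously for all symmetric nondecreasing cost functions. Its noise has a flat top and hyperbolic shoulders, with density $\min\{1,(1/(|z|\ln 4)-1)_+\}$. For the $\ell^p$ cost it exceeds the cost of a single release by the factor $(1-2^{-p})/(p\ln^{p+1}2)$, which is $1.041$ for noise amplitude and $1.126$ for noise power. In the high privacy regime, the levels in a single interval $[\delta,2\delta]$ already force the full price, and a finite list of levels is free exactly when each level is an integer multiple of the previous one. In that regime the mechanism has 41% less noise power than the best Gaussian gradual release.

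## 1 Introduction

Differential privacy (Dwork et al., 2006b) limits how much one individual can change the distribution of a published answer. Its approximate version (Dwork et al., 2006a) has a multiplicative parameter $\epsilon$ and an additive parameter $\delta$. In the case $\epsilon=0$, it bounds by $\delta$ the total variation distance between the outputs on neighboring datasets.

For a single release, the trade-off between privacy and accuracy in this case is governed by uniform noise. Geng and Viswanath (2016) proved that discrete uniform noise is asymptotically optimal for integer-valued queries. Geng, Ding, Guo and Kumar (2019) treated real-valued queries and general costs. They showed that the best symmetric monotone noise is uniform with a possible atom at the origin, and that it improves substantially on Gaussian noise. Selvi et al. (2023) compute near-optimal noise for $\epsilon,\delta>0$ without shape assumptions.

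A curator may have to answer the same query at several privacy levels, because analysts are trusted to different degrees or because a budget is later raised. Xiao et al. (2009) studied releases that resist collusion between levels. Koufogiannis et al. (2016) introduced *gradual release* in differential privacy. They showed that Laplacian and Gaussian answers can be correlated so that earlier releases cost no accuracy, and they conjectured that this is a general feature of differential privacy. Ligett et al. (2017) and Whitehouse et al. (2022) applied such correlations to noise reduction. Andersson et al. (2025) obtained lossless release, in any order, whenever the wider noise equals the narrower noise plus an independent summand. See Wang et al. (2026) for recent work on multi-tier release.

Uniform noise does not have this convolution property, unless the ratio of the widths is an integer. That rules out one construction, but leaves open other correlations, other noise distributions, and mechanisms that do not add noise. We therefore ask how much of the advantage found by Geng et al. (2019) survives when the query is released gradually. We are not aware of earlier work on this question.

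### 1.1 Our Contributions

We solve the problem under a general cost-minimization framework. The optimal mechanism rounds the query output on nested dyadic grids that have a random shift and a random scale. Its noise at level $\delta$ is distributed as $(\Delta/\delta)Z$, where $Z$ has the density given in the abstract. The matching lower bound holds for every mechanism. It does not assume that the noise is additive, symmetric, monotone, or independent of the data.

For $\ell^p$ costs we obtain the exact price of gradual release over all $\delta\in(0,1)$, including the range where the mechanism of Geng et al. has an atom. In the high privacy regime we also obtain closed forms for any two prescribed levels, and for any finite set of levels lying within a factor of two.

The construction combines two standard ideas: dithered rounding (Schuchman, 1964) and doubling with a random offset (see Chrobak and Kenyon-Mathieu, 2006). The main work is the lower bound, which has two steps. First, maximal agreement couplings (Sverchkov and Smirnov, 1990; Völlering, 2016) turn an arbitrary mechanism into a random sequence of nested partitions. Second, we prove a sharp inequality for the cell sizes of nested partitions over one doubling of the scale.

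The closest precedent for this inequality is due to de Bruijn and Erdős (1949). When points are placed on a circle one at a time, the upper limit of the ratio of the longest gap to the mean gap is at least $1/\ln 2$, and a logarithmic sequence attains this value. Brethouwer et al. (2026) prove a uniqueness theorem for that sequence. Our grid widths follow the limiting length-weighted distribution of its gaps. Those results concern extreme gaps, whereas our inequality controls the whole distribution of the rounding error.

### 1.2 Organization

Section 2 states the optimization problem, and Section 3 solves it. Section 4 specializes the solution to $\ell^p$ costs, to prescribed levels, and to histograms. Section 5 compares it with the Gaussian mechanism.

## 2 Problem Formulation

### 2.1 Background on Differential Privacy

Let $q:\mathcal D\to\mathbb R$ be a query on a collection of datasets with a symmetric neighbor relation. Its sensitivity $\Delta\in(0,\infty)$ is the supremum of $|q(D)-q(D')|$ over neighbors $D,D'$. Write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

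**Definition 1.** A randomized mechanism is *$(0,\delta)$-differentially private* if its output laws on any two neighbors are at total variation distance at most $\delta$.

For $p>0$, Geng et al. (2019, Theorem 3) showed that the least value of $\mathbb E|X|^p$ over symmetric monotone $(0,\delta)$-differentially private noise $X$ is

$$
V_p(\delta)=\begin{cases}\dfrac{\Delta^p}{2^p(p+1)\delta^p}, & 0<\delta\le \delta_p:=\dfrac p{p+1},\\[2mm] (p+1)(1-\delta)\,V_p(\delta_p), & \delta_p<\delta<1.\end{cases}\tag{1}
$$

Throughout, $U$ is uniform on $[-\frac12,\frac12]$ and independent of everything else. For $\delta\le\delta_p$, the value (1) is attained by the noise $(\Delta/\delta)U$.

### 2.2 $(0,\delta)$-Differential Privacy Constraint on a Gradual Release

**Definition 2.** A *gradual-release mechanism* $\mathcal K$ on a set of levels $S\subseteq(0,1)$ assigns to each dataset $D$ jointly distributed real random variables $(\mathcal K_\delta(D))_{\delta\in S}$, such that

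$$
(\mathcal K_\delta)_{\delta\in F}\ \text{ is $(0,\max F)$-differentially private for every finite nonempty }F\subseteq S.\tag{2}
$$

It is *noise-adding* if the joint law of $(\mathcal K_\delta(D)-q(D))_{\delta\in S}$ does not depend on $D$.

### 2.3 Utility Model

To compare different levels, we measure the error at level $\delta$ in units of $\Delta/\delta$. In these units the uniform mechanism has the same noise $U$ at every level. For a cost function $\mathcal L:\mathbb R\to[0,\infty)$, put

$$
c_{\mathcal K}(\delta)=\sup_{D}\ \mathbb E\,\mathcal L\Big(\frac{\delta}{\Delta}\big(\mathcal K_\delta(D)-q(D)\big)\Big).
$$

### 2.4 Optimization Problem

Given $S$, the problem is

$$
\underset{\mathcal K}{\text{minimize}}\quad\sup_{\delta\in S}c_{\mathcal K}(\delta)\qquad\text{subject to (2).}\tag{3}
$$

## 3 Main Result

The solution of (3) is Theorem 2. We make two standing assumptions.

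**Property 1.** The cost $\mathcal L$ is symmetric, and nondecreasing on $[0,\infty)$.

**Property 2.** For every $N$ there is a chain of datasets $D_1,\dots,D_N$ in which $D_i$ and $D_{i+1}$ are neighbors and $q(D_{i+1})=q(D_i)+\Delta$.

Counting queries and sums of values in a closed bounded interval satisfy Property 2. It is used only in lower bounds.

We begin with a way to build mechanisms. A *nested random grid* on $S$ is a family of random sets $G_\delta=\theta_\delta+w_\delta\mathbb Z$ with two properties: $G_\delta\subseteq G_{\delta'}$ whenever $\delta<\delta'$, and, conditionally on all the widths, each $\theta_\delta$ is uniform modulo $w_\delta$. Its *rounding mechanism* returns, at level $\delta$, the midpoint of the cell $[g,g+w_\delta)$, $g\in G_\delta$, that contains $q(D)$.

**Lemma 1.** Suppose $\mathbb E[\Delta/w_\delta]\le\delta$ for all $\delta\in S$. Then the rounding mechanism is a noise-adding gradual-release mechanism, and its noise at level $\delta$ is distributed as $w_\delta U$.

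*Proof.* Run the mechanism on two query outputs $t<t'$ with the same grids. Their answers agree at all levels up to $\delta$ unless $G_\delta$ meets $(t,t']$. This has probability at most

$$
(t'-t)\,\mathbb E[1/w_\delta]\le\delta\,(t'-t)/\Delta,\tag{4}
$$

which gives (2).

Now fix finitely many levels, the least being $\delta$, and a query output $t$. The errors at these levels are functions of the widths and of $t-\theta_\delta$ modulo $w_\delta$. Given the widths, this residue is uniform for every $t$. Both remaining claims follow. ∎

The proof shows that the grids may be made public. Each answer is then a function of the grids and of any less private answer.

Next we show that every mechanism is essentially no better than rounding on nested partitions. We use a finite form of the maximal agreement coupling (Sverchkov and Smirnov, 1990; Völlering, 2016), and include a proof for completeness. For a measure $P$ on $\mathbb R^k$, its *$j$-marginal* $P_{\le j}$ is its projection to the first $j$ coordinates.

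**Lemma 2.** Any two probability measures $P,Q$ on $\mathbb R^k$ have a coupling $(A,A')$ such that $\Pr[A_{\le j}\ne A'_{\le j}]\le\mathrm{TV}(P_{\le j},Q_{\le j})$ for all $j$.

*Proof.* We remove mass from $P$ and $Q$ in steps $j=k,k-1,\dots,1$. At step $j$, let $P',Q'$ be what remains, and let $\rho=P'_{\le j}\wedge Q'_{\le j}$. Remove from $P'$ the part whose density with respect to $P'$ is $d\rho/dP'_{\le j}$, and do likewise for $Q'$. Both parts have $j$-marginal $\rho$. By disintegration, they can be coupled so that their first $j$ coordinates agree. After step 1, couple the remainders arbitrarily.

The parts removed from $P$ and from $Q$ in steps $k,\dots,j$ have equal $j$-marginals. The remainders after step $j$ have mutually singular $j$-marginals. These are therefore the positive and negative parts of $P_{\le j}-Q_{\le j}$, and each has mass $\mathrm{TV}(P_{\le j},Q_{\le j})$. All other mass is coupled to agree in the first $j$ coordinates. ∎

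A *nested partition* of $[N]=\{1,\dots,N\}$ is a sequence of partitions $\Pi_1,\dots,\Pi_k$, each refining the previous one. Given a random nested partition, let $J$ be an independent uniform element of $[N]$. Let $\ell_j$ be the size of the cell of $\Pi_j$ that contains $J$. Then

$$
\mathbb E\frac1{\ell_j}=\frac{\mathbb E|\Pi_j|}{N},\qquad \Pr\Big[\ell_j|U|\le \frac u2\Big]=\frac1N\,\mathbb E\sum_{I\in\Pi_j}\min\{|I|,u\}\quad(u\ge0).\tag{5}
$$

We write $X\succeq X'$ if $\Pr[X>s]\ge\Pr[X'>s]$ for all $s$.

**Theorem 1.** Let $\mathcal K$ be a gradual-release mechanism on levels $\delta_1<\dots<\delta_k$. Let $D_1,\dots,D_N$ be a chain as in Property 2, and put $E_j=|\mathcal K_{\delta_j}(D_J)-q(D_J)|/\Delta$. There is a random nested partition of $[N]$ such that, for every $j$,

$$
\mathbb E[1/\ell_j]\le\delta_j+1/N\qquad\text{and}\qquad E_j+\tfrac12\ \succeq\ \ell_j|U|.
$$

*Proof.* Let $A^i\in\mathbb R^k$ be the vector of answers on $D_i$. Couple each pair $(A^i,A^{i+1})$ by Lemma 2, and join these couplings into a Markov chain $A^1,\dots,A^N$.

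Define $\Pi_j$ by cutting $[N]$ between $i$ and $i+1$ whenever $A^i_{\le j}\neq A^{i+1}_{\le j}$. These partitions are nested. By (2), each cut is present in $\Pi_j$ with probability at most $\delta_j$. Hence $\mathbb E|\Pi_j|\le1+N\delta_j$.

On a cell $I\in\Pi_j$ the answer $A^i_j$ is constant, while the values $q(D_i)$ are spaced $\Delta$ apart. So at most $\min\{|I|,u\}$ indices $i\in I$ satisfy $|A^i_j-q(D_i)|/\Delta+\frac12\le\frac u2$. Sum over the cells, take expectations, and apply (5). ∎

We now define the optimal noise. Call a positive random variable *log-uniform* on an interval if its logarithm is uniformly distributed there. Put

$$
a=\frac1{2\ln2},\qquad W\text{ log-uniform on }[a,2a],\qquad Z=WU.
$$

Then $\mathbb E[1/W]=1$, and $Z$ has density

$$
f(z)=\mathbb E\big[W^{-1}\mathbf 1\{W>2|z|\}\big]=\begin{cases}1,&|z|\le a/2,\\ a/|z|-1,& a/2<|z|\le a,\\ 0,&|z|>a.\end{cases}
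$$

Substituting $W=1/(x\ln2)$ gives, for $u>0$,

$$
\Pr\Big[|Z|\le \frac u2\Big]=\frac1{\ln2}\int_1^2\min\{1,ux\ln2\}\frac{dx}x=\min_{1\le b\le2}\Big[u(b-1)+\log_2\frac2b\Big].\tag{6}
$$

For the last equality, use the term $ux\ln 2$ on $[1,b]$ and the term $1$ on $[b,2]$. Some $b$ makes this exact because $ux\ln2$ increases with $x$.

The next lemma is the key step. It says that over one doubling of the scale, no nested partition has a smaller normalized rounding error than $Z$.

**Lemma 3.** Consider a random nested partition $\Pi_1,\dots,\Pi_k$ of $[N]$, and numbers $0<s_0<\dots<s_k=2s_0$. Let $\sigma$ be an independent log-uniform variable on $[s_0,s_k)$, and put $Y=\sigma\ell_j$ when $\sigma\in[s_{j-1},s_j)$. If $\mathbb E[1/Y]\le M$, then

$$
Y|U|\ \succeq\ |Z|/M .
$$

*Proof.* By (6), it suffices to show that for all $u>0$ and $b\in[1,2]$,

$$
\mathbb E\min\{1,u/Y\}\le u(b-1)\,\mathbb E[1/Y]+\log_2(2/b).\tag{7}
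$$

Both sides are affine in the law of the nested partition, so we may take the partition to be deterministic.

Change variables to $x=s_k/\sigma\in(1,2]$, and put $\lambda=u/s_k$. Let $\Pi(x)$ be the partition in use at $x$. It becomes coarser as $x$ grows. After multiplication by $N\ln2$, inequality (7) reads

$$
\int_1^2\sum_{I\in\Pi(x)}\min\{|I|,\lambda x\}\frac{dx}x\ \le\ \lambda(b-1)\int_1^2|\Pi(x)|\,dx+N\ln\frac2b.\tag{8}
$$

The distinct sets that occur as cells form a forest under inclusion. Each such set $I$ is a cell for $x$ in an interval $(\alpha_I,\beta_I]$. If $\alpha_I=1$, then $I$ is a leaf. Otherwise $I$ is the disjoint union of **at least two** children $I_1,\dots,I_n$, and $\beta_{I_i}=\alpha_I$ for each child. The roots are the sets with $\beta_I=2$.

Put $h_I=\ln(\beta_I/\alpha_I)$. Starting from the leaves, define $y_I:[0,\ln\beta_I)\to[1,\infty)$ by

$$
y_I(s)=\begin{cases}\alpha_Ie^s,&0\le s<h_I,\\ \sum_i y_{I_i}(s-h_I),&h_I\le s<\ln\beta_I.\end{cases}
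$$

The second case is empty for a leaf. We prove three facts by induction. In (ii) and (iii), the sums run over $I$ and all its descendants.

(i) The function $e^{-s}y_I(s)$ is nondecreasing.

(ii) $\displaystyle\int_0^{\ln\beta_I}y_I(s)\,ds=\sum_{I'\subseteq I}(\beta_{I'}-\alpha_{I'})$.

(iii) $\displaystyle\sum_{I'\subseteq I}\int_{\alpha_{I'}}^{\beta_{I'}}\min\{|I'|,\lambda x\}\frac{dx}x\le\int_0^{\ln\beta_I}\min\{|I|,\lambda y_I(s)\}\,ds$.

For (i), the function is constant on the first piece, and nondecreasing on the second by induction. At the junction, the left limit of $y_I$ is $\beta_I\le2$, while its value is $\sum_iy_{I_i}(0)\ge2$. So any jump is upward.

For (ii) and (iii), the substitution $x=\alpha_Ie^s$ shows that the first piece contributes exactly the term $I'=I$. The second piece accounts for the descendants by induction. In (iii) we also use

$$
\sum_i\min\{|I_i|,\lambda y_{I_i}\}\le\min\Big\{|I|,\lambda\sum_iy_{I_i}\Big\}.
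$$

Let $y$ be the sum of $y_I$ over all roots, a function on $[0,\ln 2)$. By (iii), the left side of (8) is at most

$$
\int_0^{\ln2}\min\{N,\lambda y(s)\}\,ds\le\lambda\int_0^{\ln b}y(s)\,ds+N\ln\frac2b.
$$

By (i), the function $g(x)=y(\ln x)/x$ is nondecreasing on $[1,2)$. Therefore

$$
\int_0^{\ln b}y(s)\,ds=\int_1^bg(x)\,dx\le(b-1)\int_1^2g(x)\,dx=(b-1)\int_1^2|\Pi(x)|\,dx,
$$

where the last equality is (ii). This proves (8). ∎

To attain this bound, take $\Theta$ uniform on $[0,1)$ and independent fair bits $(B_i)_{i\in\mathbb Z}$. For $i\in\mathbb Z$, put

$$
w^{(i)}=2^{\Theta+i}\Delta,\qquad \theta^{(i)}=\sum_{n<i}B_nw^{(n)},\qquad G^{(i)}=\theta^{(i)}+w^{(i)}\mathbb Z.
$$

At level $\delta$, use the unique grid $G^{(i)}$ whose width lies in $[a\Delta/\delta,\,2a\Delta/\delta)$. We call the resulting rounding mechanism the *dyadic mechanism*, and denote it by $\mathcal K^*$.

**Theorem 2.** Assume Properties 1 and 2.

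(a) $\mathcal K^*$ is a noise-adding gradual-release mechanism on $(0,1)$. Its noise at level $\delta$ is distributed as $(\Delta/\delta)Z$.

(b) Every gradual-release mechanism $\mathcal K$ whose levels include $[\delta_0,2\delta_0]$ satisfies

$$
\sup_{\delta_0\le\delta\le2\delta_0}c_{\mathcal K}(\delta)\ \ge\ \mathbb E\,\mathcal L\big((|Z|-\delta_0)_+\big).
$$

(c) If $S$ contains an interval $(0,\bar\delta)$, the minimum in (3) equals $\mathbb E\,\mathcal L(Z)$. It is attained by $\mathcal K^*$ for all cost functions at once.

*Proof.* (a) Given $\Theta$, the shift $\theta^{(i)}$ is uniform on $[0,w^{(i)}]$. Also $G^{(i+1)}\subseteq G^{(i)}$. So the grids in use form a nested random grid. The quantity $\log_2(\delta w_\delta/(a\Delta))$ is a translate of $\Theta$ modulo 1, so $\delta w_\delta/\Delta$ is distributed as $W$. Since $\mathbb E[1/W]=1$, Lemma 1 applies.

(b) Put $s_j=2^{j/k}\delta_0$ for $0\le j\le k$. Apply Theorem 1 to the levels $\delta_j=s_{j-1}$, $1\le j\le k$. In Lemma 3 we have $\sigma\ge\delta_j$ whenever $\Pi_j$ is in use, so we may take $M=1+1/(N\delta_0)$.

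The index $\mathbf j$ of the partition in use is uniform on $[k]$. Moreover $\sigma\le2^{1/k}\delta_{\mathbf j}$ and $\delta_{\mathbf j}/2\le\delta_0$. Hence

$$
\delta_{\mathbf j}E_{\mathbf j}+\delta_0\ \succeq\ \delta_{\mathbf j}\ell_{\mathbf j}|U|\ \succeq\ 2^{-1/k}\,Y|U|\ \succeq\ \rho|Z|,\qquad\text{where }\rho=2^{-1/k}/M.
$$

By Property 1,

$$
\frac1k\sum_{j=1}^k\mathbb E\,\mathcal L(\delta_jE_j)\ \ge\ \mathbb E\,\mathcal L\big((\rho|Z|-\delta_0)_+\big).\tag{9}
$$

The left side is at most $\max_jc_{\mathcal K}(\delta_j)$. Let $N,k\to\infty$, so that $\rho\to1$ from below. The variable $Z$ is bounded and has a density, and $\mathcal L$ has at most countably many discontinuities. Dominated convergence therefore gives (b).

(c) Let $\delta_0\to0$ in (b), using dominated convergence again, and compare with (a). ∎

The choice $\mathcal L(x)=\mathbf 1\{|x|>s\}$ shows that $Z$ is the stochastically smallest possible noise. Indeed, if a gradual-release mechanism guarantees $\Pr[|\mathcal K_\delta(D)-q(D)|>s\Delta/\delta]\le\beta$ for all $D$ and all small $\delta$, then $\beta\ge\Pr[|Z|>s]$. In particular, the best almost sure error bound of this form is $a\Delta/\delta$. It exceeds that of the uniform mechanism by the de Bruijn–Erdős constant $1/\ln2$.

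When the levels are bounded below, two random numbers suffice to run $\mathcal K^*$.

> **Algorithm 1: Dyadic gradual release**
>
> **Input:** the query output $t$, the sensitivity $\Delta$, and a least level $\delta_{\min}$.
>
> **Setup:** Draw $W$ log-uniform on $[a,2a)$, and set $w=W\Delta/\delta_{\min}$. Draw $\theta$ uniform on $[0,w)$.
>
> **For each requested level $\delta\ge\delta_{\min}$, in any order:**
> 1. Let $w_\delta$ be the first of $w,w/2,w/4,\dots$ that is less than $2a\Delta/\delta$.
> 2. Output $\theta+w_\delta\big(\lfloor(t-\theta)/w_\delta\rfloor+\tfrac12\big)$.

## 4 Applications

We now compare gradual release with a single release for the cost $|x|^p$, where $p>0$. Define the *price* of a set of levels $S$ by

$$
R_p(S)=\inf_{\mathcal K}\ \sup_{\delta\in S}\ \sup_D\ \frac{\mathbb E|\mathcal K_\delta(D)-q(D)|^p}{V_p(\delta)},
$$

where $\mathcal K$ ranges over all gradual-release mechanisms on $S$.

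**Theorem 3.** For every $p>0$,

$$
R_p\big((0,1)\big)=C_p:=\frac{1-2^{-p}}{p\,(\ln2)^{p+1}}.
$$

There is a noise-adding gradual-release mechanism whose cost is exactly $C_pV_p(\delta)$ at every $\delta\in(0,1)$.

*Proof.* Integration gives $\mathbb EW^p=C_p$, so $\mathbb E|Z|^p=C_p\,\mathbb E|U|^p$. The lower bound is Theorem 2(c) for $S=(0,\delta_p)$.

For the upper bound we add to $\mathcal K^*$ the atom of Geng et al. (2019). At levels $\delta\le\delta_p$, answer with $\mathcal K^*_\delta$. Draw one independent variable $H$, uniform on $[0,1]$. At a level $\delta>\delta_p$, return $q(D)$ if $H\le\alpha(\delta):=(p+1)\delta-p$, and repeat the answer $\mathcal K^*_{\delta_p}(D)$ otherwise.

Run this mechanism on two neighbors with the same randomness. Since $\alpha$ is increasing, the answers up to a level $\delta>\delta_p$ all agree with probability at least $(1-\alpha(\delta))(1-\delta_p)=1-\delta$. This proves (2). By (1), the cost at that level is $(1-\alpha(\delta))\,C_pV_p(\delta_p)=C_pV_p(\delta)$. ∎

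**Corollary 4 (Noise Amplitude and Noise Power).** The price of gradual release is

$$
C_1=\frac1{2\ln^22}\approx1.0407\quad\text{for noise amplitude},\qquad C_2=\frac3{8\ln^32}\approx1.1260\quad\text{for noise power}.
$$

A curator who knows the levels in advance can pay less. For a finite set $T\subset(0,\infty)$, consider the levels $\eta T$ as $\eta\to0$. Put

$$
\psi(r)=(r-1)^{\frac p{p+1}}\,(1-r^{-p})^{\frac1{p+1}}\qquad(r\ge1).
$$

**Theorem 5 (Prescribed Levels).** Let $T=\{\tau_1<\dots<\tau_k\}$.

(a) Suppose $\tau_k<2\tau_1$, and put $\tau_{k+1}=2\tau_1$. Then

$$
\lim_{\eta\to0}R_p(\eta T)=\Bigg(\frac{\psi(2)}{\sum_{j=1}^k\psi(\tau_{j+1}/\tau_j)}\Bigg)^{p+1}.
$$

(b) Suppose $T=\{1,r\}$, where $n<r<n+1$ for an integer $n\ge1$. Then

$$
\lim_{\eta\to0}R_p(\eta T)=\Bigg(\frac{\psi\big(\frac{n+1}n\big)}{\psi\big(\frac rn\big)+\psi\big(\frac{n+1}r\big)}\Bigg)^{p+1}>1 .
$$

(c) For any $T$, we have $R_p(\eta T)\to1$ if and only if $\tau_{j+1}/\tau_j$ is an integer for all $1\le j<k$.

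*Proof.* For $0<x<y$, the mean value theorem gives $\xi(x,y)\in(x,y)$ with $x^{-p}-y^{-p}=p(y-x)\,\xi(x,y)^{-p-1}$. Put $\varphi(x,y)=p^{1/(p+1)}/\xi(x,y)$. Then

$$
(y-x)\,\varphi(x,y)=\psi(y/x),\qquad (y-x)\,\varphi(x,y)^{p+1}=x^{-p}-y^{-p}.\tag{10}
$$

Take $\eta$ small enough that $\eta\tau_k\le\delta_p$. In the upper bounds, grid widths are given in units of $\Delta/\eta$, and the coarsest grid is shifted uniformly. By Lemma 1, a random width $w$ is admissible at level $\eta\tau$ if $\mathbb E[1/w]\le\tau$. Its cost divided by $V_p(\eta\tau)$ is $\tau^p\,\mathbb Ew^p$.

For the lower bounds, fix $C>\liminf_{\eta\to0}R_p(\eta T)$ and $\gamma>0$. For each $\gamma'>0$ there is a constant $c$ such that $(x+\frac12)^p\le(1+\gamma')x^p+c$ for all $x\ge0$. So if a mechanism has cost ratio at most $C'$ at every level, Theorem 1 gives

$$
\mathbb E(\eta\tau_j\ell_j)^p\le(1+\gamma')C'+O(\eta^p),
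$$

uniformly in $N$. Choose $C'$ between the lower limit and $C$, then $\gamma'$ small, then a suitable small $\eta$, and finally $N$ large. We obtain a random nested partition for which $\tilde\ell_j=\eta\ell_j$ satisfies

$$
\mathbb E[1/\tilde\ell_j]\le(1+\gamma)\tau_j,\qquad\mathbb E\,\tilde\ell_j^{\,p}\le C\tau_j^{-p}\qquad(1\le j\le k).\tag{11}
$$

*Part (a), upper bound.* Put $\Psi=\sum_j\psi(\tau_{j+1}/\tau_j)$ and $u_j=\varphi(\tau_j,\tau_{j+1})/\Psi$. Choose $j\in[k]$ with probability $\pi_j=(\tau_{j+1}-\tau_j)u_j$. These probabilities sum to 1 by (10). Use width $u_j$ at the first $j$ levels and width $u_j/2$ at the others.

By (10), $\pi_ju_j^p=(\tau_j^{-p}-\tau_{j+1}^{-p})/\Psi^{p+1}$. At the $i$th level the sums telescope:

$$
\mathbb E[1/w]=(2\tau_1-\tau_i)+2(\tau_i-\tau_1)=\tau_i,
$$

$$
\Psi^{p+1}\,\mathbb Ew^p=\tau_i^{-p}-(2\tau_1)^{-p}+2^{-p}(\tau_1^{-p}-\tau_i^{-p})=(1-2^{-p})\,\tau_i^{-p}.
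$$

Since $\psi(2)^{p+1}=1-2^{-p}$, this is the claimed ratio.

*Part (a), lower bound.* Put $\xi_j=\xi(\tau_j,\tau_{j+1})$ for $1\le j\le k$, and $\xi_0=\xi_k/2$. Then $\xi_0<\dots<\xi_k=2\xi_0$. Apply Lemma 3 with $s_j=\eta\xi_j$, and put

$$
M_0=\frac1{\ln2}\sum_{j=1}^k\frac{\tau_{j+1}-\tau_j}{\xi_j}=\frac{\Psi}{p^{1/(p+1)}\ln2}.
$$

Use (11) and sum by parts, noting that $\tau_1/\xi_0=\tau_{k+1}/\xi_k$. This gives

$$
\mathbb E\frac1Y\le\frac{1+\gamma}{\ln2}\sum_j\tau_j\Big(\frac1{\xi_{j-1}}-\frac1{\xi_j}\Big)=(1+\gamma)M_0,
$$

$$
\mathbb EY^p\le\frac C{p\ln2}\sum_j\frac{\xi_j^p-\xi_{j-1}^p}{\tau_j^{p}}=\frac C{p\ln2}\sum_j\xi_j^p\,(\tau_j^{-p}-\tau_{j+1}^{-p})=CM_0.
$$

Lemma 3 gives $\mathbb EY^p\ge C_p\,((1+\gamma)M_0)^{-p}$. Letting $\gamma\to0$, we get $C\ge C_p/M_0^{p+1}=(1-2^{-p})/\Psi^{p+1}$.

*Part (b), upper bound.* Let $C^*$ be the claimed limit, and put

$$
\Psi=\psi\Big(\frac rn\Big)+\psi\Big(\frac{n+1}r\Big),\qquad u_n=\frac{\varphi(r,n+1)}\Psi,\qquad u_{n+1}=\frac{\varphi(n,r)}\Psi.
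$$

Let $\nu=n$ with probability $(n+1-r)u_n$, and $\nu=n+1$ with probability $(r-n)u_{n+1}$. Use width $u_\nu$ at the first level and $u_\nu/\nu$ at the second. From (10) and $\psi(\frac{n+1}n)^{p+1}=n^{-p}-(n+1)^{-p}$, we get

$$
\mathbb E\frac1{u_\nu}=1,\qquad\mathbb E\frac\nu{u_\nu}=r,\qquad\mathbb Eu_\nu^p=C^*,\qquad\mathbb E\Big(\frac{u_\nu}\nu\Big)^p=C^*r^{-p}.\tag{12}
$$

This proves the upper bound. Moreover,

$$
1<\frac{u_{n+1}}{u_n}=\frac{\xi(r,n+1)}{\xi(n,r)}<\frac{n+1}n.\tag{13}
$$

So $u_\nu$ is not constant, and Jensen's inequality gives $C^*>1$.

*Part (b), lower bound.* Define $F(v)=\lambda_1+\lambda_2v^{-p}$ and $G(v)=\mu_1+\mu_2v$ by requiring $F(v)=u_v^{-p}$ and $G(v)=u_v$ at $v=n$ and $v=n+1$. By (13), all four coefficients are positive. Taking expectations of $G(\nu)/u_\nu=1$ and $F(\nu)u_\nu^p=1$, and using (12), gives $G(r)=1$ and $F(r)=1/C^*$.

The function $\ln(FG^p)$ is convex in $\ln v$ and vanishes at $v=n$ and $v=n+1$. Hence $F(v)G(v)^p\ge1$ at every positive integer $v$.

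In the nested partition of (11), let $m$ be the number of cells of $\Pi_2$ inside the cell of $\Pi_1$ that contains $J$. Counting cells gives $\mathbb E[m/\tilde\ell_1]=\mathbb E[1/\tilde\ell_2]$. Convexity of $x^{p+1}$, applied within each cell of $\Pi_1$, gives $\mathbb E(\tilde\ell_1/m)^p\le\mathbb E\,\tilde\ell_2^{\,p}$. By Hölder's inequality and (11),

$$
1\le\Big(\mathbb E\big[(F(m)G(m)^p)^{\frac1{p+1}}\big]\Big)^{p+1}\le\mathbb E\big[F(m)\tilde\ell_1^{\,p}\big]\,\Big(\mathbb E\big[G(m)/\tilde\ell_1\big]\Big)^p\le CF(r)\,(1+\gamma)^pG(r)^p.
$$

Letting $\gamma\to0$ gives $C\ge C^*$.

*Part (c).* Deleting levels cannot raise the price. So the lower limit is at least 1, by (a) with $k=1$. If all the ratios are integers, the deterministic widths $\Delta/(\eta\tau_j)$ give nested grids with cost ratio 1. If some ratio is not an integer, apply (b) to that pair of levels. ∎

The case $k=1$ shows that $V_p(\delta)$ is asymptotically the best single-release cost among all mechanisms. So the high privacy prices above do not depend on the monotonicity assumption behind (1). Two levels already incur much of the full price: for $p=2$ and $r=\sqrt2$, the limit is $3(3+2\sqrt2)/16\approx1.093$. We do not have a closed form for an arbitrary set of three or more levels spanning more than a factor of two.

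The solution also extends to vector queries with additive costs.

**Corollary 6 (Histograms).** Let $q$ be the histogram of a dataset over $d$ bins, where neighbors differ by adding or removing one record, so that $\Delta=1$. Let the cost of a normalized error $z\in\mathbb R^d$ be $\sum_i\mathcal L(z_i)$. For $S=(0,1)$, the minimum in (3) is $d\,\mathbb E\mathcal L(Z)$. It is attained by running $\mathcal K^*$ independently in each coordinate.

*Proof.* By (4) and a union bound, the answers on $D$ and $D'$ differ at some level up to $\delta$ with probability at most $\delta\,\|q(D)-q(D')\|_1$. This gives privacy, and the cost follows from Theorem 2(a).

For the lower bound, take datasets whose histograms range over $[N]^d$. Every line parallel to the $i$th axis is a chain for the $i$th count, so (9) applies on it. Average (9) over these lines and sum over $i$. The cost averaged over the $k$ levels and over $[N]^d$ is then at least $d$ times the right side of (9). Take limits as in Theorem 2. ∎

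## 5 Comparison to Gaussian Mechanism

Gaussian noise can be released gradually without loss by reading one Brownian path at different times (Koufogiannis et al., 2016; Whitehouse et al., 2022; Andersson et al., 2025). With standard deviation $s$, it is $(0,\delta)$-differentially private exactly when $2\Phi(\Delta/(2s))-1\le\delta$, where $\Phi$ is the standard normal distribution function (Balle and Wang, 2018). The best choice therefore satisfies $s\sim\Delta/(\sqrt{2\pi}\,\delta)$ as $\delta\to0$. This is more favorable to the Gaussian than the value $\Delta/(2\delta)$ used for comparison by Geng et al. (2019).

Laplacian noise of scale $b$ also allows lossless gradual release. It requires $1-e^{-\Delta/(2b)}\le\delta$, so the best scale satisfies $b\sim\Delta/(2\delta)$. Table 1 lists the resulting constants.

**Table 1.** Errors as $\delta\to0$. Amplitude and maximum error are in units of $\Delta/\delta$, and power is in units of $\Delta^2/\delta^2$.

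| Mechanism | Gradual at all levels | Amplitude | Power | Maximum error |
|---|---|---|---|---|
| Laplacian | yes | $0.500$ | $0.500$ | $\infty$ |
| Gaussian | yes | $\frac1\pi\approx0.318$ | $\frac1{2\pi}\approx0.159$ | $\infty$ |
| **Dyadic (optimal)** | yes | $\frac1{8\ln^22}\approx0.260$ | $\frac1{32\ln^32}\approx0.094$ | $\frac1{\ln4}\approx0.721$ |
| Uniform | no | $0.250$ | $\frac1{12}\approx0.083$ | $0.500$ |

Relative to a single uniform release, Gaussian gradual release raises the noise amplitude by 27% and the noise power by 91%. The dyadic mechanism lowers these overheads to 4.1% and 12.6%. By Theorem 2, no mechanism has a smaller overhead at all small $\delta$.
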